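\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\K}{\mathbb K}

\title{Decompositions of symmetric multiplayer games:\\ potential, zero-sum, and recurrent games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We decompose symmetric games with $n$ players and $l$ strategies into three orthogonal parts: an anti-potential game, an anti-zero-sum game, and a game equivalent to a potential game with $n-1$ players. For $n=2$ such a decomposition is due to Hwang and Rey-Bellet, and its anti-potential part has volume-preserving, hence recurrent, replicator dynamics. For $n,l\ge3$ the usual extension, based on a product measure, loses recurrence in one population. We show that if the scalar product is defined by a P\'olya urn instead, then the anti-potential games are, up to passive games, exactly the games whose replicator dynamics preserve a Dirichlet distribution. We then prove a converse which assumes no scalar product and no invariant measure. For $l\ge3$ and $n\ge5l$ we determine all linear spaces of recurrent games complementary to the potential games; they form two explicit families. As a consequence, for $l\ge3$ the P\'olya decompositions are the only linear splittings into potential and recurrent games which are defined for every $n$ and are compatible with adding a player.
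\end{abstract}

\section{Introduction}

Symmetric games are the basic models of selection within one population. When individuals interact in groups of size $n$, the payoffs are polynomials of degree $n-1$ in the population state, and the dynamics can be much richer than for matrix games \citep{GT10}. Two kinds of behavior remain easy to describe. In a potential game \citep{MS96} the population climbs a single function. In a recurrent game, such as Rock-Paper-Scissors, almost every orbit keeps returning close to its initial state.

\citet{HR11} showed that these two kinds of games span the symmetric two-player games. Their main theorem splits a game into an anti-potential part, an anti-zero-sum part, and a part which is both potential and zero-sum. The last two parts add up to a potential game. The first is a combination of Rock-Paper-Scissors games, and its replicator dynamics preserve volume.

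Decompositions of $n$-player games have been given by \citet{S10}, \citet{CMOP11}, \citet{HR20} and, with weights, \citet{APSV22}. In the last three works the complement of the potential games consists of harmonic games or of normalized zero-sum games. \citet{LMP24} and \citet{LMPPP24} proved that harmonic games are recurrent when each player has a population of his own. This says nothing about one population, whose states form a null set among the states of $n$ populations. The one-population recurrence results of \citet{AL84} and \citet{BP19} concern pairwise interactions. In fact, we will see a symmetric harmonic three-player game in which every interior one-population orbit converges to a Nash equilibrium.

Our starting point is that the strategy profile in the scalar product should be drawn from a P\'olya urn, so that the strategies of the players are correlated. For two players this does not change the anti-potential games. For more players it does, and we obtain the following results.

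\medskip\noindent\textbf{Decomposition:} For all $n,l\ge2$ the space of symmetric games is the orthogonal sum of the anti-potential games, the anti-zero-sum games, and the games which are both potential and zero-sum (Theorem \ref{thm:decomp}). The first space is spanned by Rock-Paper-Scissors games played against a fixed background. The third consists, up to passive games, of the potential games with one player fewer. We treat the urn and independent sampling together, so that the theorem of \citet{HR11} is a special case.

\smallskip\noindent\textbf{Dynamics:} For the urn, a game is equivalent to an anti-potential game if and only if its replicator dynamics preserve the corresponding Dirichlet distribution (Theorem \ref{thm:dyn}). In particular every symmetric game is the sum of a potential game and a volume-preserving game, uniquely up to passive games. For independent sampling, recurrence fails whenever $n,l\ge3$.

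\smallskip\noindent\textbf{Classification:} For $l\ge3$ and $n\ge5l$ we find every linear space of recurrent games which is complementary to the potential games (Theorem \ref{thm:class}). The games in such a space must share an invariant measure. This measure is a projective image of a Dirichlet distribution, or is built from gamma densities. This is our main result.

\smallskip\noindent\textbf{Uniqueness:} An $n$-player game can be viewed as an $(n+1)$-player game with the same dynamics. For $l\ge3$, the only recurrent complements which are defined for all $n\ge2$ and respect this identification are those given by P\'olya urns (Corollary \ref{cor:unique}).

\medskip
We borrow several ideas. The three-way splitting and the Rock-Paper-Scissors spanning set follow \citet{HR11,HR20}. Identifying the complement of the potential games with incompressible games is the idea of \citet{LMP24}, in the case of one player per population. It is classical that the Wright--Fisher operator is symmetric for a Dirichlet distribution and does not raise the degree of a polynomial \citep{G79}; see \citet{BOZ21} for the general theory of such operators. The counting of symbols in the Appendix is a standard device for overdetermined differential equations \citep{Se10}. To our knowledge, no earlier work derives the form of such a decomposition from recurrence alone.

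Section 2 gives the decomposition. Section 3 studies the dynamics, states the classification, and extends the existence result to several populations. The proof of the classification is long and occupies the Appendix.

\section{Orthogonal Decompositions of the Space of Symmetric Games}

\subsection{Potential games and zero-sum games}

An example shows the difficulty. Write $F_i(x)$ for the expected payoff of strategy $i$ in the population state $x$, and consider the three-player game
\begin{equation}\label{eq:ex}
F(x)=(x_1-x_2)\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix}x .
\end{equation}
Since $\sum_ix_iF_i=0$ and $\sum_iF_i=0$, this game is zero-sum and normalized. Hence it has no potential part in the decompositions of \citet{CMOP11} and \citet{HR20}. Its replicator orbits are arcs of the closed Rock-Paper-Scissors orbits, cut by the line of rest points $x_1=x_2$. So every interior orbit converges to a Nash equilibrium. With $E=(-x_2x_3,-x_1x_3,2x_1x_2)^T$, our decomposition reads
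\begin{equation}\label{eq:ex2}
F=\underbrace{\tfrac14(F-3E)}_{\text{potential part}}+\underbrace{\tfrac34(F+E)}_{\text{volume-preserving part}} .
\end{equation}

We now fix $l\ge2$ strategies and $n\ge2$ players, and put $m=n-1$. We use multi-index notation and write $|x|=\sum_ix_i$. The unit vectors are $e_i$, the vector of ones is $\one$, and the unit simplex is $\Delta$. Let $H_r$ be the space of homogeneous polynomials of degree $r$ on $\mathbb R^l$, and let $h_r=\dim H_r=\binom{r+l-1}{l-1}$.

A symmetric game specifies the payoff $a(i;k)$ of strategy $i$ when $k_j$ of the opponents use strategy $j$, where $|k|=m$. We identify the game with its expected payoffs
\[
F_i(x)=\sum_{|k|=m}\frac{m!}{k!}\,a(i;k)\,x^k ,
\]
so that the space of games is $\cL_n=(H_m)^l$. For $n=2$ we have $F(x)=Ax$, where $A$ is the payoff matrix. The games in $\cL_1$ are the constant games. The passive games, the common interest games and the exact zero-sum games form, respectively, the subspaces
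\[
\cI_n=\{g\one:g\in H_m\},\qquad \mathcal C_n=\{\nabla\phi:\phi\in H_n\},\qquad \mathcal Z_n=\{F:x\cdot F=0\}.
\]
Two games are \emph{equivalent} if they differ by a passive game. The \emph{potential games} are $\cM_n=\mathcal C_n+\cI_n$ and the \emph{zero-sum games} are $\cN_n=\mathcal Z_n+\cI_n$. We drop the index $n$ when it is fixed. Since $\nabla\phi$ is passive exactly when $\phi$ is a multiple of $|x|^n$,
\begin{equation}\label{eq:dimM}
\dim\cM/\cI=h_n-1 .
\end{equation}

To define a scalar product, fix $\alpha\in(0,\infty)^l$ and $\sigma\in\{0,1\}$. The players draw strategies in turn. If $k_i$ earlier players have drawn $i$, the next one draws $i$ with probability proportional to $\alpha_i+\sigma k_i$. Thus $\sigma=0$ is independent sampling and $\sigma=1$ is the P\'olya urn. A profile with counts $k$ has probability proportional to
\[
w(k)=\prod_i\prod_{r=0}^{k_i-1}(\alpha_i+\sigma r).
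\]
Let $F_{i,k}$ be the coefficient of $x^k$ in $F_i$. Up to a constant factor, the expected product of a player's payoffs in the games $F$ and $G$ is
\[
\langle F,G\rangle=\sum_{i}\sum_{|k|=m}k!\,w(k+e_i)\,F_{i,k}G_{i,k}.
\]
For $n=2$, $\sigma=0$ and $\alpha=\one$ this is the trace product used by \citet{HR11}. Following them, we call the games in $\cM^\perp$ \emph{anti-potential} and the games in $\cN^\perp$ \emph{anti-zero-sum}. Put
\[
T_i=\alpha_i+\sigma x_i\partial_i,\qquad \delta F=\sum_iT_iF_i .
\]

\begin{proposition}[Anti-potential and anti-zero-sum games]\label{prop:perp}
We have $\mathcal C^\perp=\mathcal Z$ and
\[
\cM^\perp=\{F:x\cdot F=0,\ \delta F=0\},\qquad
\cN^\perp=\{\nabla\phi:\phi\in H_n,\ \delta\nabla\phi=0\}.
\]
\end{proposition}

\begin{proof}
For polynomials put $[p,q]=\sum_kk!\,w(k)p_kq_k$. Since $w(k+e_i)=(\alpha_i+\sigma k_i)w(k)$, a check on monomials gives $\langle F,G\rangle=\sum_i[F_i,T_iG_i]$ and $[x_ip,q]=[p,T_i\partial_iq]$. Hence
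\[
\langle g\one,F\rangle=[g,\delta F],\qquad \langle F,\nabla\phi\rangle=[x\cdot F,\phi].
\]
So $\cI^\perp=\ker\delta$ and $\mathcal C^\perp=\mathcal Z$, and the two formulas follow.
\end{proof}

Let $|k|=n-2$, let $a,b,c$ be distinct strategies, and put $v=\alpha+\sigma k$. Let $A$ be the antisymmetric matrix supported on $\{a,b,c\}^2$ with $A_{ab}=v_c$, $A_{bc}=v_a$ and $A_{ca}=v_b$. We define
\[
N^{(k;abc)}(x)=x^kAx .
\]
In this game two players play a weighted Rock-Paper-Scissors game whenever the other $n-2$ players have counts $k$. For $\sigma=1$ the weights depend on these counts.

\begin{proposition}[Rock-Paper-Scissors games]\label{prop:rps}
The games $N^{(k;abc)}$ span $\cM^\perp$. A game $F$ is a potential game if and only if
\begin{equation}\label{eq:cycle}
(\partial_bF_a-\partial_aF_b)+(\partial_cF_b-\partial_bF_c)+(\partial_aF_c-\partial_cF_a)=0\quad\text{for all distinct }a,b,c.
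\end{equation}
\end{proposition}

\begin{proof}
We have $x\cdot N^{(k;abc)}=0$ and $\delta N^{(k;abc)}=x^kv^TAx=0$, so these games lie in $\cM^\perp$. The product $\langle F,N^{(k;abc)}\rangle$ equals $k!\,w(k)v_av_bv_c$ times the coefficient of $x^k$ in the left side of \eqref{eq:cycle}. It remains to show that \eqref{eq:cycle} implies $F\in\cM$. Condition \eqref{eq:cycle} says that $\sum_iF_i\,dx_i$ is closed on the hyperplane $|x|=1$. There it has a polynomial primitive of degree at most $n$, which is the restriction of some $\phi\in H_n$. Then $F-\nabla\phi$ is passive.
\end{proof}

In the example, the left side of \eqref{eq:cycle} for $(a,b,c)=(1,2,3)$ is $9(x_2-x_1)$ for $F$ and $3(x_2-x_1)$ for $E$. So $F-3E\in\cM$. For $\sigma=1$ and $\alpha=\one$, Proposition \ref{prop:perp} gives $F+E\in\cM^\perp$.

\subsection{The projection $\Gamma$ and the three components}

Multiplication by $|x|$ embeds $\cL_{n-1}$ in $\cL_n$ without changing the payoffs on $\Delta$. In the game $|x|F$, each player ignores one opponent, chosen at random, and plays $F$ with the others.

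\begin{proposition}[Games which are both potential and zero-sum]\label{prop:both}
We have $\cM_n\cap\cN_n=\cI_n+|x|\cM_{n-1}$.
\end{proposition}

\begin{proof}
Suppose that $\nabla\phi-g\one\in\mathcal Z_n$. Euler's identity gives $n\phi=|x|g$. So $\phi=|x|\psi$ with $\psi\in H_m$, and $\nabla\phi=|x|\nabla\psi+\psi\one$. Conversely, for $\psi\in H_m$ the game $|x|\nabla\psi$ is equivalent both to $\nabla(|x|\psi)\in\mathcal C_n$ and to $|x|\nabla\psi-m\psi\one\in\mathcal Z_n$.
\end{proof}

Let $\Gamma$ be the orthogonal projection of $\cL_n$ whose kernel is $\cI_n+|x|\cM_{n-1}$.

\begin{theorem}\label{thm:decomp}
For all $n,l\ge2$, $\alpha\in(0,\infty)^l$ and $\sigma\in\{0,1\}$ we have, with orthogonal sums,
\begin{enumerate}
\item[(1)] $\cM=\cN^\perp\oplus\ker\Gamma$ and $\cM^\perp=\cN\cap\operatorname{range}\Gamma$;
\item[(2)] $\cN=\cM^\perp\oplus\ker\Gamma$ and $\cN^\perp=\cM\cap\operatorname{range}\Gamma$;
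\item[(3)] $\cL=\cM^\perp\oplus\cN^\perp\oplus\ker\Gamma$.
\end{enumerate}
Moreover $\dim\cM^\perp=(l-1)h_{n-1}-h_n+1$ and $\dim\cN^\perp=h_n-h_{n-1}$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:perp}, $\cM^\perp\subset\mathcal Z$ is orthogonal to $\cN^\perp\subset\mathcal C$. The orthogonal complement of their sum is $\cM\cap\cN$, which equals $\ker\Gamma$ by Proposition \ref{prop:both}. This proves (3), and (1) and (2) follow by taking orthogonal complements. The dimensions follow from \eqref{eq:dimM} for $n$ and $n-1$.
\end{proof}

For $n=2$, $\sigma=0$ and $\alpha=\one$, the map $\Gamma$ is $A\mapsto PAP$ with $P=I-\frac1l\one\one^T$, and we recover the theorem of \citet{HR11}. For larger $n$, the case $\sigma=0$, $\alpha=\one$ is the restriction to symmetric games of the decomposition of \citet{HR20}. The algebra is the same for both values of $\sigma$. The dynamics are not.

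\section{Decompositions and Dynamics}

\subsection{Recurrence of anti-potential games}

We consider the one-population replicator dynamics
\begin{equation}\label{eq:rep}
\dot x_i=x_i\big(F_i(x)-x\cdot F(x)\big),\qquad x\in\Delta .
\end{equation}
Equivalent games have the same dynamics. We call $F$ \emph{recurrent} if Lebesgue almost every $x\in\Delta$ belongs to its own $\omega$-limit set. For $F=\nabla\phi$ we have $\frac{d}{dt}\phi=\sum_ix_i(F_i-x\cdot F)^2$. Hence a recurrent potential game is passive.

A \emph{recurrent complement} is a linear space $\cR$ of recurrent games such that $\cI\subset\cR$ and $\cR+\cM=\cL$. Then $\cR\cap\cM=\cI$, so $\cR$ has codimension $h_n-1$. Choosing $\cR$ amounts to choosing a linear splitting of the games, up to equivalence, into potential and recurrent parts.

\begin{proposition}[Failure of independent sampling]\label{prop:fail}
If $\sigma=0$ and $n,l\ge3$, then for every $\alpha$ the space $\cM^\perp$ contains a game which is not recurrent.
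\end{proposition}

\begin{proof}
For $\sigma=0$ the matrix $A$ in $N^{(k;123)}$ does not depend on $k$. So the game $x_1^{n-3}(x_1-x_2)Ax$ is anti-potential. Along the dynamics of $Ax$, the derivative of $\log(x_1/x_2)$ is $\alpha_3(x_1+x_2)-(\alpha_1+\alpha_2)x_3$. This is negative at some interior point $z$ with $z_1=z_2$. After the vector field is multiplied by $x_1^{n-3}(x_1-x_2)$, all points near $z$ converge to the hyperplane $x_1=x_2$.
\end{proof}

Let $\rho$ be a smooth positive function on $(0,\infty)^l$, homogeneous of degree $-m$. We associate with it a measure on the interior of $\Delta$ and an operator:
\[
\nu_\rho=\frac{\rho(x)\,dx}{x_1\cdots x_l},\qquad \theta_i=x_i\partial_i\log\rho,\qquad D_\theta F=\sum_i(x_i\partial_i+\theta_i)F_i .
\]

\begin{lemma}\label{lem:div}
The divergence of \eqref{eq:rep} with respect to $\nu_\rho$ is $D_\theta F$.
\end{lemma}

\begin{proof}
In the coordinates $s_i=\log(x_i/x_l)$, $i<l$, we have $\nu_\rho=\rho(x)\,ds$ and $\dot s_i=F_i-F_l$. The functions $\rho F_j$ are homogeneous of degree zero, so $\partial/\partial s_i$ acts on them as $x_i\partial_i$. The divergence is therefore $\rho^{-1}\sum_{i<l}x_i\partial_i(\rho F_i-\rho F_l)$. Since $\sum_{i\le l}x_i\partial_i(\rho F_l)=0$, this equals $D_\theta F$.
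\end{proof}

Thus $\cR_\rho=\{F\in\cL:D_\theta F=0\}$ is the space of games preserving $\nu_\rho$. We need two families of densities:
\begin{align}
\rho(x)&=x^\alpha\,(c\cdot x)^{-|\alpha|-m},&&\alpha_i,c_i>0\text{ for all }i,\tag{D}\label{eq:D}\\
\rho(x)&=x_j^{-m}\prod_{i\ne j}(x_i/x_j)^{\alpha_i}\exp(-c_ix_i/x_j),&&\alpha_i,c_i>0\text{ for all }i\ne j.\tag{G}\label{eq:G}
\end{align}
In \eqref{eq:G}, $j$ is a distinguished strategy. In both cases $\nu_\rho$ is finite. For \eqref{eq:D} with $c=\one$ it is, up to normalization, the Dirichlet distribution $\operatorname{Dir}(\alpha)$. For $n=2$ and $l=3$, the family \eqref{eq:G} gives the classical predator-prey equations in the coordinates $x_i/x_j$.

\begin{proposition}\label{prop:exist}
For all $n,l\ge2$ and every $\rho$ of the form \eqref{eq:D} or \eqref{eq:G}, the space $\cR_\rho$ is a recurrent complement.
\end{proposition}

\begin{proof}
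By the Poincar\'e recurrence theorem the games in $\cR_\rho$ are recurrent. So $\cR_\rho\cap\cM=\cI$. Let $Q=c\cdot x$ in case \eqref{eq:D} and $Q=x_j$ in case \eqref{eq:G}. Each $Q\theta_i$ is a linear form, so $F\mapsto QD_\theta F$ maps $\cL$ into $H_n$. Its image does not contain $Q|x|^m$. Otherwise some flow would have divergence $1$, and would multiply the finite mass of the interior of $\Delta$ by $e^t$. Hence $\cR_\rho$ has codimension at most $h_n-1$, and \eqref{eq:dimM} gives $\cR_\rho+\cM=\cL$.
\end{proof}

\begin{theorem}\label{thm:dyn}
Let $n,l\ge2$ and $\sigma=1$. A game belongs to $\cM^\perp+\cI$ if and only if \eqref{eq:rep} preserves $\operatorname{Dir}(\alpha)$. In particular every anti-potential game is recurrent, and for $\alpha=\one$ it is volume-preserving.
\end{theorem}

\begin{proof}
For \eqref{eq:D} with $c=\one$ we have
\begin{equation}\label{eq:divD}
D_\theta F=\delta F-(|\alpha|+m)\frac{x\cdot F}{|x|}.
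\end{equation}
This vanishes on $\cM^\perp+\cI$. Conversely let $D_\theta F=0$. Since $\delta(g\one)=(|\alpha|+m)g$, we can subtract a passive game so that $\delta F=0$. Then \eqref{eq:divD} gives $x\cdot F=0$, so $F\in\cM^\perp$.
\end{proof}

One two-player property does not persist. For $n=2$ the function $\sum_i\alpha_i\log x_i$ is a constant of motion in every anti-potential game. It is not one for the game $F+E$ in \eqref{eq:ex2}.

\subsection{Classification of the decompositions}

A linear space of recurrent games meets $\cM$ only in passive games. So the recurrent complements are exactly the linear spaces of recurrent games of the largest possible dimension. When there are enough players, Proposition \ref{prop:exist} lists all of them.

\begin{theorem}\label{thm:class}
Let $l\ge3$ and $n\ge5l$. A subspace $\cR\subset\cL_n$ is a recurrent complement if and only if $\cR=\cR_\rho$ for some $\rho$ of the form \eqref{eq:D} or \eqref{eq:G}. In this case $\theta=(x_i\partial_i\log\rho)_i$ is the only vector of rational functions, homogeneous of degree zero, such that $D_\theta$ vanishes on $\cR$.
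\end{theorem}

The proof is in the Appendix. The absence of sinks forces all games in $\cR$ to satisfy one equation $D_\theta F=0$. The absence of spirals makes $\theta$ a logarithmic gradient. A dimension count shows that $\theta$ has poles on at most one hyperplane. Finally, the behavior of orbits near this hyperplane and near the boundary fixes the signs of the parameters.

\begin{corollary}[Uniqueness of the P\'olya decompositions]\label{cor:unique}
Let $l\ge3$.
\begin{enumerate}
\item[(1)] Let $\cR_n\subset\cL_n$, $n\ge2$, be recurrent complements. Then $|x|\cR_n\subset\cR_{n+1}$ for all $n$ if and only if there is $\alpha\in(0,\infty)^l$ such that $\cR_n=\cM_n^\perp+\cI_n$ for all $n\ge2$, with $\sigma=1$. This $\alpha$ is unique.
\item[(2)] If $n\ge5l$, the recurrent complements which are invariant under all permutations of the strategies are the spaces $\cM^\perp+\cI$ with $\sigma=1$ and $\alpha_1=\dots=\alpha_l$.
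\end{enumerate}
\end{corollary}

\begin{proof}
(1) The games $F$ and $|x|F$ have the same dynamics, so the ``if'' part follows from Theorem \ref{thm:dyn}. Conversely, for $n\ge5l$ let $\theta^{(n)}$ be the vector attached to $\cR_n$ by Theorem \ref{thm:class}. Since $D_\theta(|x|F)=|x|D_{\theta+x/|x|}F$, its uniqueness gives
\[
\theta^{(n)}-\theta^{(n+1)}=x/|x| .
\]
Each $\theta^{(n)}$ has poles on exactly one hyperplane. If the two hyperplanes differed, the left side would have poles on both. So both are $|x|=0$. Hence both densities are of the form \eqref{eq:D} with $c$ proportional to $\one$, and the identity shows that they have the same $\alpha$. This $\alpha$ is determined by $\theta^{(5l)}$.

For $n<5l$, the inclusion $|x|^{5l-n}\cR_n\subset\cR_{5l}$ shows that the games in $\cR_n$ preserve $\operatorname{Dir}(\alpha)$. So $\cR_n\subset\cM_n^\perp+\cI_n$, and the two spaces have the same dimension.

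(2) By uniqueness, $\cR_\rho$ is invariant exactly when $\theta$ commutes with the permutations. This excludes \eqref{eq:G}. In \eqref{eq:D} it means that $c$ and $\alpha$ are multiples of $\one$.
\end{proof}

\subsection{Several populations}

The existence result extends to asymmetric games. Suppose that there are finitely many populations, and that population $q$ has its own strategy set, has state $x^q$, and supplies $n_q\ge1$ interchangeable players. Its payoff vector $F^q$ is homogeneous of degree $n_q-1$ in $x^q$ and of degree $n_r$ in $x^r$ for $r\ne q$. Let $H$ be the space of polynomials which are homogeneous of degree $n_q$ in each $x^q$. A game is passive if each $F^q$ has equal components. It is a potential game if it is equivalent to $F^q=n_q^{-1}\nabla_{x^q}\phi$ with $\phi\in H$. Each population evolves by \eqref{eq:rep}.

\begin{proposition}
Fix positive vectors $\alpha^q$. Every such game is the sum of a potential game and a game preserving $\bigotimes_q\operatorname{Dir}(\alpha^q)$. The summands are unique up to passive games, and the second one is recurrent.
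\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:div} and \eqref{eq:divD} in each factor. The divergence is the restriction to the product of simplices of
\[
\sum_q\Big(|x^q|\,\delta^qF^q-(|\alpha^q|+n_q-1)\,x^q\cdot F^q\Big)\in H,
\]
where $\delta^q$ is $\delta$ in the variables $x^q$, with parameters $\alpha^q$ and $\sigma=1$. As in Proposition \ref{prop:exist}, the divergence is never identically $1$. So the games preserving the measure have codimension at most $\dim H-1$. They are recurrent, so they meet the potential games only in passive games. The potential games modulo the passive games have dimension $\dim H-1$, and the claim follows.
\end{proof}

If all $n_q=1$, the condition is $\sum_q(\alpha^q-|\alpha^q|x^q)\cdot F^q=0$, which defines the harmonic games with weights $\alpha^q$. In this case the decomposition is due to \citet{APSV22} and the recurrence to \citet{LMPPP24}.

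\section{Conclusion}

We have extended the three-way decomposition of symmetric two-player games to any number of players in such a way that the anti-potential part remains recurrent in one population. The scalar product which achieves this comes from a P\'olya urn. For $l\ge3$ and $n\ge5l$ we have found all linear splittings into potential and recurrent games. For $l\ge3$, only the P\'olya splittings are consistent across all numbers of players.

The bound $n\ge5l$ comes from dimension counts, and we do not claim that it is sharp. We have not classified the recurrent complements for a single $n<5l$ when consistency with larger $n$ is not assumed.

\appendix
\section{Appendix: Proof of Theorem \ref{thm:class}}

The ``if'' part is Proposition \ref{prop:exist}. From now on $\cR$ is a recurrent complement, $d=l-1\ge2$, and $m\ge5d$.

\subsection{Planar subsystems}

Let $P_r$ be the space of polynomials of degree at most $r$ in $y=(y_1,\dots,y_d)$, and let $\K$ be the field of real rational functions of $y$. Put $b_j(r)=\binom{r+j}{j}$ for $r\ge0$ and $b_j(r)=0$ for $r<0$. Thus $\dim P_r=b_d(r)=h_r$ and $b_j(r)-b_j(r-1)=b_{j-1}(r)$. We will use the inequalities
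\begin{align}
2b_d(m-1)&\ge b_d(m+1)+2b_{d-2}(m),\label{eq:in1}\\
b_{d-1}(m-2)&\ge 2b_{d-2}(m)+b_{d-2}(m+1).\label{eq:in2}
\end{align}
After division by $b_d(m-1)$, the right side of \eqref{eq:in1} is at most $(1+d/m)^2+2(d/m)^2\le1.52$. After division by $b_{d-2}(m-1)$, the left side of \eqref{eq:in2} is $(m-1)/(d-1)\ge5$, and the right side is at most $2(1+d/m)+(1+d/m)^2\le3.84$.

In the Lotka--Volterra coordinates $y_i=x_i/x_l$ \citep{HS98}, the interior orbits of \eqref{eq:rep} are the orbits in $(0,\infty)^d$ of
\begin{equation}\label{eq:LV}
\dot y_i=y_if_i(y),\qquad f_i(y)=(F_i-F_l)(y,1)\in P_m .
\end{equation}
The two systems differ by a positive change of speed, which does not affect recurrence.

For $i\ne j$ let $\cR^{ij}$ consist of the games in $\cR$ whose components other than $F_i$ and $F_j$ vanish. We state our results for $W=\cR^{12}$; by relabeling they hold for every pair. We write $y=(y_1,y_2,t)$, where $t$ is absent if $d=2$. Then $W$ is a space of pairs $(f,g)\in P_m^2$ whose vector fields
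\[
X=y_1f\,\partial_1+y_2g\,\partial_2
\]
are recurrent. These fields are tangent to the \emph{slices} $t=\text{const}$. Since $\cR$ has codimension $h_n-1$,
\begin{equation}\label{eq:codim}
\dim W\ge2b_d(m)-b_d(m+1)+1 .
\end{equation}
By the Jacobian of $X$ we mean its $2\times2$ Jacobian in $(y_1,y_2)$. ``Generic'' means outside a proper algebraic subset.

\begin{lemma}\label{lem:obs}
Let $X$ be a polynomial field of this form such that $X$ and $-X$ are recurrent. Let $z$ be a point with $z_1\ge0$ and all other coordinates positive.
\begin{enumerate}
\item[(a)] If $X(z)=0$ and the Jacobian at $z$ has positive determinant, then its trace is zero.
\item[(b)] Suppose that $X=pY$ near $z$, with $p$ and $Y$ smooth and $p(z)=0$, and that either $z_1>0$ or $p=y_1$. Then $Yp(z)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise, after a change of sign, $z$ is a hyperbolic sink in its slice. The sink persists in nearby slices, with a basin of uniform size. So an open subset of $(0,\infty)^d$ consists of nonstationary points which converge to rest points.

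(b) Otherwise we may assume $Yp(z)<0$. The points near $z$ with $p>0$ follow the orbits of $Y$ and converge to the hypersurface $p=0$. In both cases recurrence fails on an open set.
\end{proof}

\subsection{A common differential equation}

An \emph{operator} is a $\K$-linear combination of $f$, $g$ and their first partial derivatives. If it has order one, its \emph{symbol} is the row of two linear forms in $\xi=(\xi_1,\dots,\xi_d)$ obtained by replacing $\partial_i$ with $\xi_i$ in the first-order terms. If it has order zero, its symbol is the row of its two coefficients. We call a subspace of $W$ \emph{large} if its codimension in $W$ is at most $2b_{d-2}(m)$. By \eqref{eq:in1} and \eqref{eq:codim}, a large subspace has codimension less than $2b_d(m-1)$ in $P_m^2$.

\begin{lemma}\label{lem:symbol}
Let $W'$ be a large subspace.
\begin{enumerate}
\item[(a)] If two operators vanish on $W'$, the determinant of their symbols is zero.
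\item[(b)] No nonzero operator of order zero vanishes on $W'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose not. Choose a point $z$ where all coefficients are regular and the symbols $S_1(\xi),S_2(\xi)$, frozen at $z$, have nonzero determinant. Filter $W'$ by the order of vanishing at $z$. The $k$th quotient is a space $W'_k$ of pairs of homogeneous polynomials of degree $k$ in $y-z$, and $\dim W'=\sum_{k=0}^m\dim W'_k$. Comparing terms of lowest order shows that $S_1(\partial)$ and $S_2(\partial)$ vanish on $W'_k$.

Hence $(A_1S_1+A_2S_2)(\partial)$ is a linear functional vanishing on $W_k'$ whenever $A_i$ is a form of degree $k-\deg S_i$. Since the determinant is nonzero, this functional is zero only for $A_1=A_2=0$. So $W'_k$ has codimension at least $2b_{d-1}(k-1)$. Summing over $k$ shows that $W'$ has codimension at least $2b_d(m-1)$ in $P_m^2$, a contradiction.

(b) Suppose not. Fix a nonzero $(f_0,g_0)\in W'$ with vector field $Y$, and say $f_0\ne0$. Every element of $W'$ is $p\,(f_0,g_0)$ for some $p\in\K$. If $p$ is regular at $z\in(0,\infty)^d$, then Lemma \ref{lem:obs}(b), applied to $(p-p(z))(f_0,g_0)\in W'$, gives $Yp(z)=0$. So the operators $Y(f/f_0)$ and $g_0f-f_0g$ vanish on $W'$. Their symbols have determinant $-(y_1f_0\xi_1+y_2g_0\xi_2)\ne0$, contrary to (a).
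\end{proof}

\begin{lemma}\label{lem:planar}
There are $\theta_1,\theta_2\in\K$ such that the operators vanishing on $W$ are exactly the $\K$-multiples of
\begin{equation}\label{eq:D12}
(y_1\partial_1+\theta_1)f+(y_2\partial_2+\theta_2)g .
\end{equation}
Moreover $y_2\partial_2\theta_1=y_1\partial_1\theta_2$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the $\K$-space of operators which vanish on $W$ and contain no derivatives in $t$. By Lemma \ref{lem:symbol}(b), an element of $\mathcal A$ is determined by its first-order terms.

We first show that $\dim\mathcal A\le1$. Otherwise $\mathcal A$ contains two operators with $\K$-independent symbols, whose determinant is zero. If the two entries of one symbol were independent linear forms, they would be coprime, and the other symbol would be a $\K$-multiple of it. Hence the symbols are $\lambda_1v$ and $\lambda_2v$, where $v\in\K^2$ and $\lambda_1,\lambda_2$ are independent linear forms in $\xi_1,\xi_2$. Put $u=v_1f+v_2g$, and complete $u$ to a basis $u,u'$ of the operators of order zero. On $W$ we then have
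\[
\partial_iu=a_iu+a_i'u'\qquad(i=1,2)
\]
with $a_i,a'_i\in\K$. So $\partial_2(a_1u+a_1'u')-\partial_1(a_2u+a_2'u')$ lies in $\mathcal A$. The $u'$-entry of its first-order part is $a_1'\xi_2-a_2'\xi_1$, which must vanish by Lemma \ref{lem:symbol}(a). Thus $\partial_iu=a_iu$ on $W$.

Now fix a generic $(z_1,z_2)$. The elements of $W$ which vanish on $\{y_1=z_1,\ y_2=z_2\}$ form a large subspace. For these elements, uniqueness for the equations $\partial_iu=a_iu$ gives $u=0$ on an open set, hence identically. This contradicts Lemma \ref{lem:symbol}(b).

Let $z\in(0,\infty)^d$ be generic. The values of $(f,g,\partial_1f,\partial_2f,\partial_1g,\partial_2g)$ at $z$ fill the subspace of $\mathbb R^6$ cut out by $\mathcal A$, because a matrix over $\K$ keeps its rank at a generic point. So the Jacobians at $z$ of the fields in $W$ which vanish at $z$ form a space $\mathcal J_z$ of dimension $4-\dim\mathcal A\ge3$. This space contains a nonzero matrix of the form $\left(\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right)$. Hence the matrices of positive determinant form a nonempty open subset of $\mathcal J_z$. By Lemma \ref{lem:obs}(a) the trace vanishes on this subset, and so on all of $\mathcal J_z$.

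It follows that $\dim\mathcal A=1$ and that $\mathcal A$ is spanned by an operator of the form \eqref{eq:D12}. Its symbol $(y_1\xi_1,y_2\xi_2)$ has coprime entries. By Lemma \ref{lem:symbol}, every operator vanishing on $W$, with or without derivatives in $t$, is therefore a multiple of it.

It remains to prove the last identity. Choose a field in $W$ which vanishes at $z$ and whose Jacobian has positive determinant. In nearby slices it has a rest point $z(t)$ with nonzero imaginary eigenvalues. By Fubini's theorem, for almost every $t$ almost every point of the slice is recurrent. For such $t$, the first return map on a short ray from $z(t)$ is the identity. Indeed, successive crossings of a transversal in the plane are monotone, so otherwise an open set of points would not be recurrent.

Thus $z(t)$ is surrounded by small closed orbits $\gamma$ with multiplier one. Along each of them the time integral of the divergence $y_1\partial_1f+y_2\partial_2g$, taken in logarithmic coordinates, is zero. By \eqref{eq:D12},
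\[
\oint_\gamma\theta_1\frac{dy_1}{y_1}+\theta_2\frac{dy_2}{y_2}=0 .
\]
By Green's theorem, $y_2\partial_2\theta_1-y_1\partial_1\theta_2$ has a zero inside every $\gamma$. So it vanishes at $z(t)$, and by continuity at $z$. Since $z$ is generic, it vanishes identically.
\end{proof}

\begin{lemma}\label{lem:theta}
There is a unique vector $\theta=(\theta_1,\dots,\theta_l)$ of rational functions of $x$, homogeneous of degree zero, such that $D_\theta$ vanishes on $\cR$. It satisfies $\sum_i\theta_i=-m$ and
\begin{equation}\label{eq:closed}
x_j\partial_j\theta_i=x_i\partial_i\theta_j\qquad\text{for all }i,j.
\end{equation}
\end{lemma}

\begin{proof}
No system \eqref{eq:LV} coming from $\cR$ has a hyperbolic sink. So at no point of $(0,\infty)^d$ can the values and first derivatives of $(f_1,\dots,f_d)$ be prescribed arbitrarily within $\cR$. Hence some nonzero expression $\sum_{i\le d}E_if_i$ vanishes on $\cR$, where the $E_i$ have order at most one and coefficients in $\K$.

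For $i<j\le d$, Lemma \ref{lem:planar} shows that $E_if_i+E_jf_j$ is a multiple, with some factor $\omega_{ij}\in\K$, of the operator \eqref{eq:D12} for $\cR^{ij}$. The first-order parts of $E_i$ and $E_j$ are then $\omega_{ij}y_i\partial_i$ and $\omega_{ij}y_j\partial_j$. So all the $\omega_{ij}$ are equal, and they are nonzero. Dividing by their common value, we obtain $\sum_{i\le d}(y_i\partial_i+\theta_i)f_i=0$ on $\cR$.

Put $\theta_l=-m-\sum_{i\le d}\theta_i$. By Euler's identity $D_\theta$ vanishes on $\cI$, and hence on $\cR$. For any pair $i\ne j$, the restriction of $D_\theta$ to the components $i,j$ must be the operator of Lemma \ref{lem:planar} for $\cR^{ij}$. This gives uniqueness and \eqref{eq:closed}.
\end{proof}

\subsection{The poles of $\theta$}

Let $Q$ be the least common denominator of $\theta_1,\dots,\theta_l$. It is a homogeneous polynomial. Let $\kappa$ be its total degree in the two variables $x_1,x_2$.

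\begin{lemma}\label{lem:count}
Let $s\in\{0,1,2\}$. Suppose that the elements of $W$ divisible by $y_1^s$ have codimension at most $\sum_{0\le r<s}b_{d-2}(m-r)$ in $W$. Then $s+\kappa\le1$.
\end{lemma}

\begin{proof}
\emph{Poles on a line.} Let $q$ be an irreducible factor of $Q$ of multiplicity $r$ which depends on $x_i$. We claim that $\theta_i$ has a pole of order $r$ along $q$. Some $\theta_j$ has such a pole, and we may assume $j\ne i$. If $q$ is not a multiple of $x_i$, then $x_i\partial_i\theta_j$ has a pole of order $r+1$. If $q=x_i$, then $x_i\partial_i\theta_j$ has a pole of order $r$, and $x_j\partial_j$ does not raise orders along $q$. In both cases the claim follows from \eqref{eq:closed}.

It follows that for generic $\lambda$ the reduced denominator of
\[
\tau=\theta_1y_2+\lambda\theta_2y_1
\]
contains, with full multiplicity, every factor of $Q(y,1)$ which depends on $y_1$ or $y_2$. Take generic $\lambda,\mu,t^0$, with $\lambda\mu\ne0$, and put
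\[
u=y_2-\lambda y_1-\mu,\qquad \Lambda=\{u=0,\ t=t^0\}.
\]
Coprime polynomials remain coprime on such a generic line. So the restriction of $\tau$ to $\Lambda$, as a function of $y_1$, has a reduced denominator of degree at least $\kappa$.

Let $V\subset P_{m-s}^2$ be obtained by dividing by $y_1^s$ the elements of $W$ which are divisible by it. Then \eqref{eq:D12} vanishes on $V$ once $\theta_1$ is replaced by $\theta_1+s$. We make this replacement for the rest of the proof; it does not change the poles of $\tau$.

\emph{Counting in one slice.} Let $V_k$ be the space of polynomial pairs $(f,g)$ in $(y_1,y_2)$, of degree at most $k$, on which \eqref{eq:D12} vanishes at $t=t^0$. Put $N=y_2g-\lambda y_1f$. In the coordinates $(y_1,u)$ the equation reads
\begin{equation}\label{eq:line}
\partial_{y_1}(y_1f)+\partial_uN+(\theta_1-1)f+(\theta_2-1)g=0 .
\end{equation}
The condition $N|_\Lambda=0$ defines a subspace of $V_k$ of codimension at most $k+2$. We filter this subspace by divisibility by powers of $u$.

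Let $(f,g)=u^r(f',g')$ belong to it, and write $N=u^rN'$. Then $N'|_\Lambda=0$. For $r=0$ this is our condition, and for $r\ge1$ it follows from the coefficient of $u^{r-1}$ in \eqref{eq:line}. Since $y_1$ and $y_2$ are coprime on $\Lambda$, we have $(f',g')=(y_2h,\lambda y_1h)$ on $\Lambda$, where $h$ is a polynomial of degree at most $k-r-1$. The coefficient of $u^r$ in \eqref{eq:line} shows that $\tau h$ is a polynomial. So $h$ lies in a space of dimension at most $\max(k-r-\kappa,0)$. Summing over $r$ gives
\[
\dim V_k\le k+2+b_2(k-\kappa-1)=b_1(k)+b_0(k)+b_2(k-\kappa-1).
\]

\emph{Counting over all slices.} Expand the elements of $V$ in the monomials $(t-t^0)^\gamma$, listed in a graded monomial order. The first nonzero coefficient of an element, if it has index $\gamma$, belongs to $V_{m-s-|\gamma|}$. Therefore
\[
\dim V\le\sum_{|\gamma|\le m-s}\dim V_{m-s-|\gamma|}\le b_{d-1}(m-s)+b_{d-2}(m-s)+b_d(m-s-\kappa-1).
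\]
If $s+\kappa\ge2$, the hypothesis now gives $\dim W\le b_{d-1}(m)+b_{d-2}(m)+b_d(m-3)$. The lower bound \eqref{eq:codim} exceeds this number by
\[
b_{d-1}(m-2)-2b_{d-2}(m)-b_{d-2}(m+1)+1,
\]
which is positive by \eqref{eq:in2}. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:forms}
With real constants $\alpha_i$ and $c_i$, one of the following holds:
\begin{enumerate}
\item[(C)] $\theta_i=\alpha_i$ for all $i$, and $|\alpha|=-m$;
\item[(D$'$)] $Q=c\cdot x$ has at least two nonzero coefficients, and $\theta_i=\alpha_i-\beta c_ix_i/Q$ for all $i$, where $\beta=|\alpha|+m$;
\item[(G$'$)] $Q=x_j$, and $\theta_i=\alpha_i-c_ix_i/x_j$ for all $i\ne j$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:count} with $s=0$, the degree of $Q$ in every pair of variables is at most one. So $\deg Q\le1$. If $Q$ is constant we obtain (C). Otherwise each $Q\theta_i$ is a linear form.

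Suppose that $Q=c\cdot x$ has at least two nonzero coefficients, and say $c_1\ne0$. Partial fractions in $x_1$ give $\theta_1/x_1=\alpha_1/x_1-\beta c_1/Q$, where $\alpha_1$ and $\beta$ are rational in the other variables. For $i\ne1$, the function $\partial_i(\theta_1/x_1)=\partial_1(\theta_i/x_i)$ has no residues in $x_1$. Hence $\alpha_1$ and $\beta$ are constants. By \eqref{eq:closed}, $\theta_i+\beta c_ix_i/Q$ does not depend on $x_1$. It is a linear form divided by $Q$, so it is a constant $\alpha_i$. Summing over $i$ gives $\beta=|\alpha|+m$.

If $Q=x_j$, write $\theta_j=\alpha_j+\sum_{i\ne j}c_ix_i/x_j$. Then \eqref{eq:closed} gives $x_j\partial_j\theta_i=c_ix_i/x_j$ for $i\ne j$, and (G$'$) follows.
\end{proof}

\subsection{The signs of the parameters}

\begin{lemma}\label{lem:alpha}
Case (C) does not occur. In case (D$'$) all $\alpha_i$ are positive. In case (G$'$) we have $\alpha_i>0$ for $i\ne j$.
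\end{lemma}

\begin{proof}
Suppose that $\alpha_1\le0$, where $j\ne1$ in case (G$'$). In cases (D$'$) and (G$'$), relabel the other strategies so that $Q$ depends on $x_2$. Then $\kappa=1$. In all three cases, on $\{y_1=0,\ Q\ne0\}$ the elements of $W$ satisfy
\[
\alpha_1f+(y_2\partial_2+\theta_2)g=0 .
\]
Let $z$ be a point of this set whose other coordinates are positive, and suppose that $g(z)=0$. Then $z$ is a rest point. Its Jacobian is triangular, with diagonal entries $f(z)$ and $z_2\partial_2g(z)=-\alpha_1f(z)$. If $\partial_2g(z)\ne0$, these entries have the same sign, contrary to Lemma \ref{lem:obs}(a). Thus $g(z)=0$ implies $\partial_2g(z)=0$.

Given two elements of $W$ with second components $g$ and $\tilde g$, we apply this to the combination with second component $g(z)\tilde g-\tilde g(z)g$. We find that $g\,\partial_2\tilde g-\tilde g\,\partial_2g=0$ on $y_1=0$. So the ratio of two nonzero restrictions $g|_{y_1=0}$ does not depend on $y_2$. These restrictions are therefore determined by their values at one generic $y_2$, and they form a space of dimension at most $b_{d-2}(m)$. If $g|_{y_1=0}=0$, then Lemma \ref{lem:obs}(b) with $p=y_1$ gives $f|_{y_1=0}=0$. Hence the hypothesis of Lemma \ref{lem:count} holds with $s=1$. In cases (D$'$) and (G$'$) this is a contradiction.

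In case (C) we may assume $\alpha_1\le-m/l\le-1$. Divide by $y_1$ the elements of $W$ which are divisible by it. This keeps their interior orbits, lowers the degree to $m-1$, and replaces $\alpha_1$ by $\alpha_1+1\le0$. The same argument applies again, at a cost of at most $b_{d-2}(m-1)$ dimensions. So the hypothesis of Lemma \ref{lem:count} holds with $s=2$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:c}
In case (D$'$) the $c_i$ are all positive or all negative. In case (G$'$) we have $c_i>0$ for $i\ne j$.
\end{lemma}

\begin{proof}
Suppose not. After relabeling we are in one of two situations:
\begin{enumerate}
\item[(i)] case (D$'$) with $c_1=0$, or case (G$'$) with $j=l$ and $c_1\le0$;
\item[(ii)] case (D$'$) with $c_1c_l<0$.
\end{enumerate}
Define $\rho$ at $x=(y,1)$ by \eqref{eq:D} or \eqref{eq:G}, using the absolute value of $c\cdot x$ in \eqref{eq:D}. Fix $(f,g)\in W$. In case (D$'$) we have $\beta>m$ by Lemma \ref{lem:alpha}, and the vanishing of \eqref{eq:D12} shows that $Q$ divides $XQ=c_1y_1f+c_2y_2g$. So the set $Q=0$ is invariant.

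Fix generic positive $(y_2,t)$. Let $J$ be the open segment on which $y_1$ runs from $0$ to the positive zero of $Q$, or to $\infty$ if there is none. Let $\Omega$ be the component of $\{y_1,y_2>0,\ Q\ne0\}$ in the slice which contains $J$. It is convex and invariant. On $\Omega$ the vanishing of \eqref{eq:D12} says that the form
\[
\rho\,\Big(f\,\frac{dy_2}{y_2}-g\,\frac{dy_1}{y_1}\Big)
\]
is closed. Its primitive $\Psi$ is a constant of motion. On $J$ we have $\partial_1\Psi=-\rho g/y_1$, which is integrable at $y_1=0$ because $\alpha_1>0$.

Suppose that $\rho g/y_1$ is not integrable at the other end of $J$. Near that end $g\neq0$, and $\Psi$ tends monotonically to $\pm\infty$. So each $z\in J$ close to that end is the only point of $J$ on its level set of $\Psi$. The orbit of $z$ crosses $J$ transversally at $z$. If $z$ were recurrent, the orbit would later cross $J$ again in the same direction. In between it would have to meet $J$ at a point where $g$ vanishes or has the opposite sign. This is impossible, since $\Psi$ is conserved. So $J$ contains an interval of points which are not recurrent. By Fubini's theorem, $\rho g/y_1$ must be integrable on $J$ for almost all $(y_2,t)$.

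In situation (i), $J$ is unbounded and $\rho$ is a constant multiple of $y_1^{\alpha_1}\exp(-c_1y_1)$ on $J$. Integrability forces $g=0$. In situation (ii), $J$ ends at a zero of $Q$ for all small $(y_2,t)$, and $\rho$ blows up there with exponent $\beta>m$. Integrability forces $g$ to vanish there to order at least $m$, so $g$ is a constant multiple of $Q^m$. In both situations $g=0$ on a subspace of $W$ of codimension at most one. This contradicts Lemma \ref{lem:symbol}(b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
In case (D$'$) we may replace $c$ by $-c$ without changing $\theta$. So Lemmas \ref{lem:forms}--\ref{lem:c} and the identity $\sum_i\theta_i=-m$ show that $\theta_i=x_i\partial_i\log\rho$ for some $\rho$ of the form \eqref{eq:D} or \eqref{eq:G}. By Lemma \ref{lem:theta}, $\cR\subset\cR_\rho$. Both spaces are recurrent complements, so both have codimension $h_n-1$, and they are equal. The uniqueness of $\theta$ is part of Lemma \ref{lem:theta}.
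\end{proof}

\end{document}
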